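# The cost of removing the oscillation branch of gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal showed that the worst last gradient after $N$ steps of size $h/L$ on an $L$-smooth, $\kappa L$-strongly convex function is governed by the larger of a progress factor $p_N$ and an oscillation factor $|1-h|^N$. The second factor is attained by a quadratic that one step of size $1/L$ minimizes exactly. We ask how much of it survives $k$ such steps. We determine the worst-case gradient, relative to the initial distance and up to absolute constants, for $1\le h\le2$, $1\le k\le N$ and $0\le\kappa\le\min\{1/4,1/k\}$. The two branches interact, and their geometric mean divided by $\sqrt k$ enters the rate. In this range, the progress rate is recovered up to a constant precisely when $k$ is at least of the order of the ratio $(h-1)^N/p_N$. At the classical step $h=2/(1+\kappa)$ with $N\ge1/\kappa$, quadratics need one short step, whereas general functions need order $1/\kappa$. The lower bound holds for every choice of the $k$ final steps in $[0,2/L]$, adaptive or not, and for every average of the resulting points.

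## Contents

1. Introduction
2. A symmetric form of interpolation
3. Cancellation on a window
4. Displacement over an even number of steps
5. From displacement to the final gradient
6. Sharpness of every term
7. Scope and disclosure

# 1 Introduction

This paper finds the order of the worst last gradient when a constant-step run of gradient descent is followed by a cooldown of shorter steps. Theorem 1.1 gives the rate, and Corollary 1.2 gives the cooldown length that removes the effect of oscillation. Section 1.1 compares these statements with earlier work.

Let $f$ be a $\mu$-strongly convex function on a real Hilbert space, with $\mu\ge0$, an $L$-Lipschitz gradient and a minimizer $x_*$. Put $\kappa=\mu/L$ and $R=\|x_0-x_*\|$, and consider

$$x_{i+1}=x_i-\frac hL\nabla f(x_i)\quad(i<N),\qquad y_0=x_N,\qquad y_{j+1}=y_j-\frac{h_j}L\nabla f(y_j)\quad(j<k).\tag{1.1}$$

A *cooldown* is any choice of $h_j\in[0,2]$. The *plain* cooldown has $h_j=1$. We assume throughout that

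$$1\le h\le2,\qquad1\le k\le N,\qquad0\le\kappa\le\min\{1/4,1/k\}.\tag{1.2}$$

Write $a=1-\kappa h$, $r=h-1$ and $[s]=1+s+\dots+s^{N-1}$. For every horizon $N$, Goyal [1, Theorem 1.1] proved the attained bound

$$\|\nabla f(x_N)\|\le LR\max\{p_N,r^N\},\qquad p_N=\frac{a^N}{1+(1-\kappa)h[a]}.\tag{1.3}$$

Define

$$B=r^N,\qquad v=\frac{a^N}{[a]},\qquad t=\frac{r^N}{[r]},\qquad n=[r/a].$$

Thus $B$ is the oscillation branch. Since $v/3\le p_N\le4v/3$, the number $v$ is the progress branch up to a constant. The rate after cooldown is

$$\Phi=v+\sqrt{\frac{B(v+t)}k}+\frac{B}{(k^2n)^{1/3}}.\tag{1.4}$$

**Theorem 1.1** (Last gradient after cooldown)**.** *There are absolute constants $C_1,C_2>0$ for which the following hold under* (1.2).

(i) *The plain cooldown satisfies $\|\nabla f(y_k)\|\le C_1LR\,\Phi$.*

(ii) *For all $L,R>0$ there are a function of the class on $\mathbb R^{N+3}$ and a point $x_0$ at distance $R$ from a minimizer such that, for every cooldown,*

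$$\|\nabla f(y)\|\ge C_2LR\,\Phi\qquad\text{for all }y\in\operatorname{conv}\{y_0,\dots,y_k\}.$$

The function in (ii) does not depend on the cooldown. Hence neither adaptivity, another shape of decay, nor averaging over the cooldown improves the order. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ always hide absolute constants.

**Corollary 1.2** (Cooldown length)**.** *Under* (1.2),

$$1+\sqrt{\frac B{kv}}\ \le\ \frac\Phi v\ \lesssim\ 1+\frac B{kv}.$$

*Therefore a cooldown of length $k$ can guarantee a gradient of order $LRp_N$ if and only if $k\gtrsim r^N/p_N$.*

Quadratics behave differently. After one plain step, an eigenvalue $\lambda L$ contributes $\lambda(1-\lambda)s^N$, where $s=|1-h\lambda|\le\max\{a,r\}$. This is at most $(1-s)s^N\le s^N/[s]\le\max\{v,t\}$. For $h\le2/(1+\kappa)$ we have $t\le v$, so one step restores the progress rate on every quadratic.

Three cases illustrate (1.4).

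- **The classical step.** For $h=2/(1+\kappa)$ and $N\ge1/\kappa$,
$$\Phi\asymp a^N\Big(\sqrt{\kappa/k}+(k^2N)^{-1/3}\Big).$$
The factor without cooldown is $a^N$. One plain step lowers it to order $\kappa a^N$ on quadratics. On general functions it lowers it only to order $\sqrt\kappa\,a^N$, even for large $N$.
- **Convex functions.** Let $\kappa=0$ and $r^N=N^{-\beta}$ with fixed $0<\beta<1$. The rate $1/N$ requires order $N^{1-\beta}$ cooldown steps. For $k=1$, $\beta>1/3$ and large $N$, the rate is $N^{-(1+\beta)/2}$, the geometric mean of the branches.
- **The endpoint.** For $h=2$, we have $\Phi\asymp(kN)^{-1/2}+(k^2[1/a])^{-1/3}$. Positive curvature makes the second term decay exponentially and leaves the first unchanged.

### 1.1 Origin of the question and earlier work

The two branches of (1.3) are attained by a Huber function and a quadratic, both given by Taylor, Hendrickx and Glineur [2]. That quadratic is so easy to finish that the oscillation branch might seem to be an artifact of where the gradient is read. Theorem 1.1 measures how far this is true.

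The nearest results cover other situations.

- Goyal [1] proves (1.3), crediting the case $\kappa=0$ to Jones [3]. Kim [4] and Rotaru, Glineur and Patrinos [5] obtain exact constant-step rates for other pairs of measures. Applying (1.3) to either phase of (1.1), and contraction to the other, bounds the plain cooldown by the smaller of $\max\{p_N,r^N\}$ and $\max\{a,r\}^N/k$. At the classical step and for large $N$, this exceeds the true order by the factor $(\kappa k)^{-1/2}$.
- Wang, Ma, Yang and Zhou [6] study the relaxed proximal point method, whose output corresponds to $y_1$ for the plain cooldown. Their tight constant-relaxation bounds assume $h\le\sqrt2$.
- Luner and Grimmer [7] study averaging and extrapolation for schedules whose worst case is a Huber function.
- Jeong and Hong [8] prove sharp lower bounds over all step-size schedules. Like ours, their hard functions are Moreau envelopes built around prescribed trajectories. They address the best achievable rate, which is a different question.
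- Damping a weakly stable mode by a few dissipative steps goes back to Luskin and Rannacher [9] for linear parabolic equations. Schaipp et al. [10] analyze learning-rate cooldown through bounds for nonsmooth convex problems.

We use (1.3) and the interpolation inequality of [2] as published results. The approximate fixed point in Section 3 is Browder's construction [11]. The end of the proof of Lemma 5.1 is a discrete form of Brezis's smoothing estimate [12, Theorem 3.2].

### 1.2 Normalization and elementary bounds

By translation and scaling, take $L=R=1$ and $x_*=0$. On $[0,1]$, the function $s^N/[s]$ increases and $[s]\asymp(1-s+1/N)^{-1}$.

Put $\bar N=\lfloor\min\{N,1/\kappa\}\rfloor\ge k$. Since $\kappa\le1/4$,

$$(1-2\kappa)^{\bar N}\ge\tfrac1{16},\qquad\bar N/16\le[a]\le2\bar N.\tag{1.5}$$

We also have

$$B/n\le2v,\qquad t\lesssim v+\min\big\{B/k,\sqrt{Bt/k}\big\}.\tag{1.6}$$

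The first bound follows from $n\ge r^{N-1}a^{1-N}[a]$ and $a\ge1/2$. For the second, $t\le v$ if $r\le a$, and otherwise $[r]\ge[a]\ge k/16$.

These bounds and the weighted arithmetic–geometric mean inequality give $\Phi\lesssim v+B/k$. That is the upper estimate in Corollary 1.2, and the lower one is immediate.

If $r<1/2$, then $a\ge5/8$, so $B\lesssim a^N/N\le v$ and $\Phi\asymp v$. Gradient norms do not increase under steps in $[0,2]$, so (i) follows from (1.3). Part (ii) follows from Section 6.1. Everywhere else we assume $a,r\in[1/2,1]$.

Put $c=\max\{a,r\}$, $V=v+t$ and $T=I-h\nabla f$. Continue the constant-step run indefinitely, writing $x_i=T^ix_0$ and $g_i=\nabla f(x_i)$ for all $i\ge0$.

# 2 A symmetric form of interpolation

For two points $x,y$, let $\delta=x-y$ and $\delta'=Tx-Ty$. Define

$$\mathcal D(x,y)=\frac{\langle r\delta+\delta',a\delta-\delta'\rangle}{a+r},\qquad\varepsilon(x,y)=h\langle\nabla f(x)+\nabla f(y),\delta\rangle-2h\big(f(x)-f(y)\big).$$

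**Lemma 2.1** (Two and three points)**.** *For all $x,x',y$,*

$$|\varepsilon(x,y)|\le\mathcal D(x,y)\le c^2\|\delta\|^2-\|\delta'\|^2,\tag{2.1}$$

$$\|\delta'\|^2\le ar\|\delta\|^2+(a-r)\langle\delta,\delta'\rangle,\tag{2.2}$$

$$\langle Tx-Ty,x'-y\rangle-\langle x-y,Tx'-Ty\rangle=\varepsilon(x,x')-\varepsilon(x,y)+\varepsilon(x',y).\tag{2.3}$$

*Proof.* The interpolation inequality [2], in the form of [1, Lemma 2.1], states that

$$2(1-\kappa)(f(x)-f(y))-2\langle\nabla f(y)-\kappa\nabla f(x),\delta\rangle-\|\nabla f(x)-\nabla f(y)\|^2-\kappa\|\delta\|^2\ge0.$$

Since $a+r=h(1-\kappa)$, the left side equals $(1-\kappa)(\mathcal D-\varepsilon)/h$. Exchanging $x$ and $y$ gives $|\varepsilon|\le\mathcal D$. Expanding $\mathcal D\ge0$ gives (2.2).

Write $\delta=\delta_1+\delta_2$ and $\delta'=a\delta_1-r\delta_2$. Then $\mathcal D=(a+r)\langle\delta_1,\delta_2\rangle$, and

$$c^2\|\delta\|^2-\|\delta'\|^2\ge2(c^2+ar)\langle\delta_1,\delta_2\rangle=2c\,\mathcal D\ge\mathcal D.$$

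Both sides of (2.3) expand to $h\langle\nabla f(x')-\nabla f(y),x-y\rangle-h\langle\nabla f(x)-\nabla f(y),x'-y\rangle$. □

In particular $T$ is $c$-Lipschitz. Telescoping (2.1) gives

$$\sum_{i\ge s}\mathcal D(x_i,x_{i+\ell})\le\sum_{i\ge s}c^{2(s-i)}\mathcal D(x_i,x_{i+\ell})\le\|x_s-x_{s+\ell}\|^2.\tag{2.4}$$

# 3 Cancellation on a window

For an integer $l\ge1$, write $e_i=x_i-x_{i+2l}$. The norms $\|e_i\|$ do not increase with $i$.

For a quadratic, $\langle x_i,x_j\rangle$ depends only on $i+j$. The next lemma uses (2.3) as a substitute for this property.

**Lemma 3.1** (Window estimate)**.** *Let $\nu\in\{1,2\}$, and let $s\ge0$ and $W\ge l$ be integers. Let $\lambda\in[1/4,1]$ satisfy $(1-\lambda)W\le1$. Put*

$$\theta_i=\lambda^{s-i}\Big(1-\frac{|i-s-W|}W\Big)_+,\qquad D=\max_{0\le j\le W}\|x_{s+\nu j}-x_s\|.$$

*Then*

$$\Big|\sum_i\theta_i\langle e_i,e_{i+\nu-1}\rangle\Big|\lesssim\frac{l^2D^2}W+\sum_{\substack{1\le\ell\le2l\\ \ell\equiv\nu\ (\mathrm{mod}\ 2)}}\ \sum_{i=s}^{s+3W-1}\mathcal D(x_i,x_{i+\ell}).\tag{3.1}$$

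*Proof.* We first find a nearly periodic orbit close to the trajectory. Let $o$ be the fixed point of the contraction $x\mapsto(x_s+WT^\nu x)/(W+1)$, and put $b=T^\nu o-o=(o-x_s)/W$.

The vectors $u_j=x_{s+\nu j}-o$ satisfy $\|u_{j+1}-b\|\le\|u_j\|$. For $j<W$ this gives

$$\|u_j\|^2-\|u_{j+1}\|^2\ge-2\langle u_{j+1},b\rangle\ge2W\|b\|^2-2D\|b\|.$$

Summing and using $\|u_0\|=W\|b\|$ yields $\|b\|\le2D/W$.

For $i\ge s$ define

$$o_i=T^{(i-s)\bmod\nu}o,\qquad b_i=To_i-o_{i+1}\in\{0,b\},\qquad\tilde x_i=x_i-o_i,\qquad\chi_i=\varepsilon(x_i,o_i)+\langle b_i,\tilde x_i\rangle.$$

By (2.1), $|\varepsilon(x_i,o_i)|\le\|\tilde x_i\|^2-\|\tilde x_{i+1}-b_i\|^2$. Since $\|\tilde x_s\|\le2D$, it follows that

$$\|\tilde x_i\|\le12D\quad(s\le i\le s+5W),\qquad\sum_{i=s}^{s+4W}|\chi_i|\lesssim D^2.\tag{3.2}$$

For $i\equiv j\pmod\nu$, identity (2.3) with $y=o_i$ reads

$$\omega_{i,j}:=\langle\tilde x_{i+1},\tilde x_j\rangle-\langle\tilde x_i,\tilde x_{j+1}\rangle=\varepsilon(x_i,x_j)-\chi_i+\chi_j.\tag{3.3}$$

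Let $\gamma_i=\langle\tilde x_i,\tilde x_{i+\nu-1}\rangle$. We have $e_i=\tilde x_i-\tilde x_{i+2l}$, so telescoping along antidiagonals of the Gram matrix gives

$$\langle e_i,e_{i+\nu-1}\rangle=\gamma_i-2\gamma_{i+l}+\gamma_{i+2l}+2\sum_{j=0}^{l-1}{}'\,\omega_{i+j,\;i+2l+\nu-2-j}.\tag{3.4}$$

The prime means that the term $j=0$ is halved when $\nu=2$.

On the window, $\lambda^{s-i}$ is bounded, and its first and second differences are $O(W^{-1})$ and $O(W^{-2})$. Hence

$$\theta_i\lesssim1,\qquad|\theta_{i+1}-\theta_i|\lesssim W^{-1},\qquad\sum_i|\theta_{i+1}-2\theta_i+\theta_{i-1}|\lesssim W^{-1}.$$

Multiply (3.4) by $\theta_i$, insert (3.3), and sum by parts. By (3.2), the $\gamma$ terms contribute $O(l^2D^2/W)$. The $\chi$ terms contribute $O(lD^2/W)$ for each of the $l$ values of $j$. Finally, $|\varepsilon|\le\mathcal D$ bounds the remaining terms by a multiple of the double sum in (3.1). □

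# 4 Displacement over an even number of steps

**Proposition 4.1** (Displacement bound)**.** *For every $l\ge1$,*

$$\|x_{N+2l}-x_N\|\lesssim B\sqrt{l/n}+lV.$$

The proof applies Lemma 3.1 four times, each time improving the previous bound. For $j\ge1$ define

$$M_j=\frac1{1-c+1/j},\qquad J_j=\frac1{|a-r|+1/j},\qquad\Lambda_j=\frac1{1-ar+1/j},\qquad V_j=\frac{c^j}{M_j}.$$

Since $\max\{1-c,|a-r|\}\le1-ar\le2(1-c)+|a-r|$, we have

$$\Lambda_j\le\min\{M_j,J_j\},\qquad\Lambda_j^{-1}\lesssim M_j^{-1}+J_j^{-1}.$$

Also $V_N\asymp V$, and (1.3) gives $\|g_j\|\lesssim r^j+V_j$.

### 4.1 A first bound

We claim that, for all $j,l\ge1$,

$$\|e_j\|^2\lesssim lM_jV_j^2.\tag{4.1}$$

Let $W=\lfloor M_j/4\rfloor$ and $s=j-2W\ge j/2$. If $l>W$, the trivial bound $\|e_j\|\le2c^j$ suffices.

Otherwise $W\asymp M_j$ and $c^s\lesssim c^j$. Lemma 3.1 with $\nu=\lambda=1$, together with (2.4), gives $W\|e_j\|^2\lesssim lc^{2j}$. This is (4.1).

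### 4.2 The shorter time scale

Next we show that

$$\|e_j\|^2\lesssim l(\Lambda_j+l)V_j^2.\tag{4.2}$$

Keep $W$ and $s$. If $l>W$ or $(1-ar)j\le1$, this follows from (4.1).

Otherwise use Lemma 3.1 with $\nu=2$ and $\lambda=1$. By (2.4) and (4.1) at time $s$,

$$\Big|\sum_i\theta_i\langle e_i,e_{i+1}\rangle\Big|\lesssim l^2WV_j^2.$$

Inequality (2.2) gives

$$(1-ar)\|e_i\|^2\le\|e_i\|^2-\|e_{i+1}\|^2+(a-r)\langle e_i,e_{i+1}\rangle.$$

Summing with the weights $\theta_i$ yields

$$(1-ar)W\|e_j\|^2\lesssim\|e_s\|^2+|a-r|l^2WV_j^2\lesssim\big(l+(1-ar)l^2\big)WV_j^2.$$

Since $1/(1-ar)\le2\Lambda_j$, this proves (4.2).

### 4.3 Separating oscillation from progress

The third bound is

$$\|e_j\|^2\lesssim\frac{lr^{2j}}{J_j}+l^2V_j^2.\tag{4.3}$$

Now take $W=\lfloor\Lambda_j/6\rfloor$. By (4.2) we may assume $l\le W$. Put $Q=\lfloor J_j/(6W)\rfloor\ge1$ and $s_0=j-3QW$, so that $QW\asymp J_j$ and $j-s_0\le J_j/2\le j/2$.

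For $s_0\le s\le j$ we have $c^{j-s}V_s\le2V_j$ and $c^{j-s}r^s\lesssim r^j$. An odd lag is an even lag followed by one step, whose length is at most $h\|g_s\|$. Therefore (4.2) gives

$$c^{2(j-s)}\|x_s-x_{s+\ell}\|^2\lesssim r^{2j}+\ell WV_j^2\qquad(1\le\ell\le2W).\tag{4.4}$$

Divide $[s_0,j)$ into $Q$ blocks of length $3W$. By (2.4) and (4.4), some block $[s,s+3W)$ satisfies

$$\sum_{\ell<2l,\ \ell\text{ odd}}\ \sum_{i=s}^{s+3W-1}c^{2(j-i)}\mathcal D(x_i,x_{i+\ell})\lesssim\frac lQ\big(r^{2j}+lWV_j^2\big).$$

On this block $c^{j-i}\asymp c^{j-s}$ and $\|e_j\|\le c^{j-i}\|e_i\|$. Apply Lemma 3.1 with $\nu=\lambda=1$, bounding $D$ by (4.4). The result is

$$W\|e_j\|^2\lesssim\frac{l^2}W\big(r^{2j}+W^2V_j^2\big)+\frac lQ\big(r^{2j}+lWV_j^2\big).$$

Since $l\le J_j$, we also have

$$l^2r^{2j}/W^2\lesssim l^2r^{2j}(M_j^{-2}+J_j^{-2})\le l^2V_j^2+lr^{2j}/J_j.$$

This proves (4.3).

If $(r-a)N\le4$, which includes all cases with $r\le a$, then $n\lesssim J_N$. In that case (4.3) proves the proposition.

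### 4.4 Steps beyond the classical one

Suppose $\alpha=r-a>4/N$. Let $W=\lfloor1/(2(1-ar))\rfloor\le1/(2\alpha)$. By (4.2) we may again assume $l\le W$, and then $\Lambda_s\le4W$ for every $s$.

Choose $s_0\equiv N\pmod W$ in $[1/\alpha,1/\alpha+W)$, so that $s_0+W<N$. Put

$$X(s)=\frac1W\sum_{i=s+1}^{s+W}(ar)^{N-i}\|e_i\|^2.$$

Lemma 3.1 with $\nu=2$ and $\lambda=ar$, together with (2.4) and (4.2), gives $|\sum_i\theta_i\langle e_i,e_{i+1}\rangle|\lesssim l^2WV_s^2$. Multiply (2.2) for $\delta=e_i$ by $(ar)^{N-s-1}\theta_i$ and sum. This yields

$$X(s+W)-X(s)\lesssim\alpha Wl^2(ar)^{N-s}V_s^2.$$

For $s_0\le s\le N$, we have $N/s\le1+\alpha(N-s)$ and $a/r\le e^{-\alpha}$. Hence

$$(ar)^{N-s}V_s^2\le(a/r)^{N-s}(N/s)^2V_N^2\lesssim e^{-\alpha(N-s)/2}V_N^2.$$

Sum over $s=s_0,s_0+W,\dots,N-2W$, and use (4.3) at $s_0$, where $(r/a)^{s_0}\lesssim1$. We obtain

$$\|e_N\|^2\lesssim X(N-W)\lesssim(ar)^{N-s_0}\|e_{s_0}\|^2+l^2V_N^2\lesssim l\alpha(ar)^N+l^2V_N^2.$$

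Finally $n\le(r/a)^N/\alpha$, so $\alpha(ar)^N\le B^2/n$. This completes the proof of Proposition 4.1. □

# 5 From displacement to the final gradient

**Lemma 5.1** (Plain cooldown)**.** *Let $m\ge1$, $G=\|g_N\|$, $d=\max_{1\le l\le m}\|x_{N+2l}-x_N\|$ and $\Delta=2d+(1-r)G$. The plain cooldown satisfies*

$$\|\nabla f(y_k)\|\le5\max\{2\Delta/k,\ (G+d)/m\}.$$

*Proof.* The map $S=I-\nabla f$ is nonexpansive, and $y_1=Sx_N$. Since

$$Sx_{N+1}-Sx_N=(1-r)g_N-(x_N-x_{N+2})/h,$$

we have $\|Sx_i-y_1\|\le\Delta$ for $N\le i<N+2m$.

Let $w$ be the proximal point defined by $w+k\nabla f(w)=y_1$, and put $\gamma=\|\nabla f(w)\|$. Then $y_1-Sw=(k+1)\nabla f(w)$. Cocoercivity says that $\langle g_i-\nabla f(w),Sx_i-Sw\rangle\ge0$. For the same indices $i$, it follows that

$$\|x_i-Sw\|^2-\|x_{i+1}-Sw\|^2\ge2h\langle g_i,Sx_i-Sw\rangle\ge2h\gamma\big((k+1)\gamma-\Delta\big).$$

Suppose $(k+1)\gamma>2\Delta$, so that $d<(k+1)\gamma/4$. Summation gives

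$$2m(k+1)\gamma^2\le2d\|x_N-Sw\|\le2d\big(G+(k+1)\gamma\big)\le(k+1)\gamma\,(G/2+2d).$$

In every case, then, $\gamma\le\max\{2\Delta/k,(G+d)/m\}$.

It remains to show that $\|\nabla f(y_k)\|\le5\gamma$. For $k=1$ this follows from $\|y_1-w\|=\gamma$.

For $k\ge2$, put $y_{k+1}=Sy_k$. The inequality $\|y_{j+1}-w\|\le\|y_j-w\|+\gamma$ gives $\|y_{k+1}-w\|\le2k\gamma$. By convexity, $f(w)-f(y_{k+1})\le2k\gamma^2$. Summing the standard inequality $2(f(y_{j+1})-f(w))\le\|y_j-w\|^2-\|y_{j+1}-w\|^2$ now gives

$$\sum_{j=2}^k\big(f(y_j)-f(y_{k+1})\big)\le\tfrac52k^2\gamma^2.$$

Each step up to $y_{k+1}$ lowers $f$ by at least $\frac12\|\nabla f(y_k)\|^2$. The left side is therefore at least $\frac18k^2\|\nabla f(y_k)\|^2$. □

*Proof of Theorem 1.1(i).* We have $G\lesssim B+v$ and $(1-r)B\le t$. Proposition 4.1 and Lemma 5.1 give, for every integer $m\ge k$,

$$\|\nabla f(y_k)\|\lesssim\frac{B\sqrt{m/n}+mV}k+\frac Bm.$$

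Let $m_*=\min\{\sqrt{kB/V},(k^2n)^{1/3}\}$. If $m_*\ge k$, the choice $m=\lfloor m_*\rfloor$ gives $O(B/m_*)$. Otherwise $m=k$ gives $O(B/k+B/n+V)$, and $B/k\le B/m_*$. By (1.6), both bounds are $O(\Phi)$. □

# 6 Sharpness of every term

We construct one example for each of $v$, $\sqrt{Bt/k}$, $\sqrt{Bv/k}$ and $B(k^2n)^{-1/3}$, except when that term is dominated by another. Each example has $0<\|x_0\|\lesssim1$, so rescaling the best one proves (ii).

For a closed convex function $\psi\ge0$ with $\psi(0)=0$, put

$$f(x)=\frac\kappa2\|x\|^2+(1-\kappa)\min_z\Big\{\psi(z)+\frac12\|x-z\|^2\Big\}.$$

This function belongs to the normalized class and is minimized at zero. Every $x$ has a unique decomposition $x=z+\pi$ with $\pi\in\partial\psi(z)$, and $\langle z,\pi\rangle\ge0$. Consequently

$$\nabla f(x)=\kappa x+(1-\kappa)\pi=\kappa z+\pi,\qquad\|\nabla f(x)\|\ge\|\pi\|,\qquad Tx=az-r\pi.\tag{6.1}$$

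Coordinates are written $z=(z^1,z^2,z^3,\bar z)\in\mathbb R^3\times\mathbb R^N$.

### 6.1 The progress term

This is the Huber example of [2]. Take $\psi(z)=q|z^3|$, $q=v/800$ and $x_0=(0,0,1,0)$. Wherever $x^3\ge q$, the third partial derivative is $\kappa x^3+(1-\kappa)q\ge q$.

By induction and (1.5), $x_i^3\ge a^N-2q[a]>48kq$ for $i\le N$. In the same way, $y_j^3\ge x_N^3/16-2kq>q$ for every cooldown. The gradient norm is therefore at least $q$ on the convex hull of the $y_j$.

### 6.2 A ridge that the cooldown cannot leave

Let $q>0$ and $u,\tau\ge0$, with $\sigma=(q+u)/B\le1$. Define

$$\psi_0(z)=\max\{B|z^1+z^2|-uz^3,\ qz^3\}\quad\text{if }|z^1|\le\tau,\qquad\psi_0(z)=+\infty\quad\text{otherwise}.$$

Let $\psi$ be the maximum of $\psi_0$ and finitely many *extra pieces* $B|z^1+z^2|+\langle\varphi_j,\bar z\rangle$. Extra pieces are used only in Section 6.5.

**Lemma 6.1** (Trapping)**.** *Suppose that*

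$$x_N^3>48kq,\qquad\langle\varphi_j,\bar x_N\rangle\le-16u(x_N^3+3ku)\quad\text{for all }j.\tag{6.2}$$

*Then $\|\nabla f\|\ge q/2$ on $\operatorname{conv}\{y_0,\dots,y_k\}$ for every cooldown.*

*Proof.* Consider the convex set

$$\Omega=\{x:\ x^3>q,\ \ \langle\varphi_j,\bar x\rangle\le-u(x^3+u)\text{ for all }j\}.$$

For $x\in\Omega$, write $x=z+\pi$ with $\pi\in\partial\psi_0(z)$. Then $\bar\pi=0$ and $-u\le\pi^3\le q$, so $0<z^3\le x^3+u$. No extra piece exceeds $\psi_0$ at $z$, and hence $\pi\in\partial\psi(z)$.

Since $z^3>0$, the pair $(\pi^2,\pi^3)$ lies on a segment from $(0,q)$ to $(\pm B,-u)$. Thus $\sigma|\pi^2|+\pi^3=q$, which gives $\|\nabla f(x)\|\ge q/2$.

As long as the preceding cooldown points lie in $\Omega$, (6.1) and (1.5) give

$$x_N^3/16-2kq\le y_j^3\le x_N^3+2ku,\qquad\bar y_j\in[\tfrac1{16},1]\,\bar x_N.$$

By (6.2) and induction, every $y_j$ lies in $\Omega$. □

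We reach (6.2) through trajectories $x_i=z_i+\pi_i$ of the form

$$\begin{aligned}z_i&=\big((-1)^i\tau,\ (-1)^i(\sigma\zeta_i^+-\tau),\ \zeta_i,\ \bar z_i\big),\\ \pi_i&=\big((-1)^iA_i,\ (-1)^i(B-\eta_i),\ \sigma\eta_i-u,\ 0\big),\end{aligned}\tag{6.3}$$

where $\zeta^+=\max\{\zeta,0\}$, and $\bar z_i=0$ until Section 6.5. We have $\pi_i\in\partial\psi_0(z_i)$ whenever

$$A_i\ge B,\qquad0\le\eta_i\le B,\qquad\eta_i=0\ \text{ if }\zeta_i<0.$$

Indeed, for $\zeta_i\ge0$ both pieces of $\psi_0$ are active, and we give the second the weight $\eta_i/B$. For $\zeta_i<0$ the first is active. The rest of the first coordinate is normal to the constraint $|z^1|\le\tau$.

Put $b_i=\eta_i-\sigma\zeta_i^+$ and $\xi_i=x_i^3=\zeta_i+\sigma\eta_i-u$. By (6.1), the first three coordinates of $x_{i+1}=Tx_i$ read

$$rA_i=A_{i+1}+(1+a)\tau,\tag{6.4}$$

$$b_{i+1}=r\eta_i+a\sigma\zeta_i^++(1-r)B-(1+a)\tau,\tag{6.5}$$

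$$\xi_{i+1}=a\xi_i+(a+r)(u-\sigma\eta_i).\tag{6.6}$$

We always solve (6.4) backward from $A_N=B$. Then $A_i\ge B$ and $A_0=1+(1+a)\tau/t$.

### 6.3 Resting on the ridge

Take $\zeta_i=Z$ and $\eta_i=0$ for all $i$, where

$$Z=\tfrac12\sqrt{kBt},\qquad u=\kappa Z,\qquad q=\frac Z{100k},\qquad\tau=\sigma Z+\frac{(1-r)B}{1+a}.$$

Equations (6.5) and (6.6) hold. Since $q+u\le2Z/k$, we have $\sigma\le1$ and $\sigma Z\le t/2$, so $A_0\le3$. Also $Z\le1$ because $t\le1/N$. Thus $\|x_0\|\lesssim1$.

Finally $x_N^3=(1-\kappa)Z>48kq$. Lemma 6.1 gives the lower bound $q/2\asymp\sqrt{Bt/k}$.

### 6.4 Climbing the ridge late

In the remaining examples, the oscillation carries the iterate up the ridge during the last $m$ constant steps. Fix an integer $m\in[k,\bar N]$ and a number $U>0$. Put

$$s=N-m,\qquad u=\min\Big\{U,\frac{kB}{10m^2}\Big\},\qquad q=\frac{um}{1600k},\qquad\tau=\frac{(1-r)B}{1+a}.$$

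Then $\sigma\le1/(5m)$ and $A_0\le2$. Starting from $\xi_s=b_s=0$, use (6.5) and (6.6) with

$$\zeta_i=\frac{\xi_i+u-\sigma b_i}{1+\sigma^2},\qquad\eta_i=b_i+\sigma\zeta_i.$$

We claim that, for $s\le i\le N$,

$$0\le\xi_i\le2u(i-s),\qquad0\le b_i\le6\sigma um(i-s).$$

At index $i$ these bounds imply $0<\zeta_i\le3um$ and $0\le\sigma\eta_i\le9\sigma^2um^2\le u/2$. In particular $\eta_i\le B$, so (6.3) is admissible. They also give

$$0\le b_{i+1}\le b_i+2\sigma\zeta_i,\qquad a\xi_i+u/2\le\xi_{i+1}\le\xi_i+2u,$$

which closes the induction. By (1.5),

$$48kq<um/32\le x_N^3\le2um.$$

It remains to reach $\xi_s=b_s=0$ from a bounded initial point, respecting the second condition in (6.2) if extra pieces are present. Lemma 6.1 then gives a lower bound of order

$$\min\{Um/k,\ B/m\}.\tag{6.7}$$

The first way is to slide down the valley $z^3<0$. Take $U=v$, and for $i<s$ set

$$\eta_i=0,\qquad\xi_i=-(a+r)u\sum_{j=1}^{s-i}a^{-j},\qquad\zeta_i=\xi_i+u<0.$$

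Equations (6.5) and (6.6) hold, and $|\xi_0|\le2u/v\le2$. So (6.7) holds with $U=v$.

This gives the term $\sqrt{Bv/k}$. If $r\ge a$, then $v\le t$ and Section 6.3 already suffices. If $r<a$, then $m_1=\sqrt{kB/v}\le\sqrt{k[a]}\le2\bar N$. When $m_1<k$, the term is smaller than $v$. Otherwise choose an admissible $m\asymp m_1$ in (6.7).

### 6.5 Waiting at the foot of the ridge

The second way is to hold $x^3=0$ until time $s$ by means of extra pieces. Take $U=B/\sqrt{160mn}$. If $s=0$, no waiting is needed.

Otherwise choose orthogonal vectors $w_0,\dots,w_{s-1}\in\mathbb R^N$ with $\|w_l\|^2=(ar)^l/[a/r]$, except that the last squared norm is halved. Put

$$\bar z_i=-\sum_{l<\min\{i,s\}}a^{i-1-l}w_l,\qquad\varphi_j=\sum_{l=j}^{s-1}(-1)^{l-j}r^{j-l-1}w_l.$$

Then $\bar z_0=0$, $\|\varphi_0\|\le2$, $\varphi_j=0$ for $j\ge s$, and

$$\bar z_{i+1}+\varphi_{i+1}=a\bar z_i-r\varphi_i.$$

Use the extra pieces with $0\le j<s$. For these indices, orthogonality gives

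$$\langle\varphi_j,\bar z_i\rangle=-\frac{a^{i-1}r^{j-1}}{[a/r]}\,\Sigma_{ij},$$

where $\Sigma_{ij}$ is an alternating sum. It is zero for $i\le j$ and belongs to $\{0,1\}$ for $j<i<s$. For $i\ge s$ it equals $1/2$, because the last term is halved.

For $i<s$, take

$$z_i=\big((-1)^i\tau,\ -(-1)^i\tau,\ 0,\ \bar z_i\big),\qquad\pi_i=\big((-1)^iA_i,\ (-1)^iB,\ 0,\ \varphi_i\big).$$

Here $\psi(z_i)=0$ and the $i$th extra piece is active, so $\pi_i\in\partial\psi(z_i)$. These points follow (6.1) and arrive at $\xi_s=b_s=0$.

For $s\le i\le N$, use the climb of Section 6.4. Since $[a/r]=(a/r)^{N-1}n$,

$$\langle\varphi_j,\bar z_i\rangle\le-\frac{B^2}{2n}\le-80u^2m.$$

As $u\zeta_i\le3u^2m$, no extra piece exceeds $\psi_0$ at $z_i$. The climb is therefore a trajectory for $\psi$ as well. Moreover $16u(x_N^3+3ku)\le80u^2m$, so (6.2) holds. This proves (6.7) for the present $U$.

Let $m_2=(k^2n)^{1/3}$. There are three cases.

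- If $k\le m_2\le\bar N$, then (6.7) with $m=\lfloor m_2\rfloor$ has order $B/m_2$.
- If $m_2<k$, then $n<m_2$, and $B/m_2\le2v$ by (1.6).
- If $m_2>\bar N$, Cauchy–Schwarz and (1.5) give $[r]^2\le n[ar]\le n[a]\le2nm_2=2m_2^4/k^2$. Hence $B/m_2\lesssim\sqrt{Bt/k}$.

Every term of (1.4) is now accounted for, which proves Theorem 1.1(ii). □

# 7 Scope and disclosure

Theorem 1.1 is uniform over the range (1.2), but it determines the rate only up to absolute constants. It does not treat $\kappa>1/4$, cooldowns longer than $\min\{N,1/\kappa\}$, or finishing phases with momentum. Only the last term of (1.4) uses more than three dimensions in our construction, and we do not claim that its dimension is minimal.

This paper was written by an AI system. Its proofs have not been machine-checked or peer reviewed.

## References

[1] D. D. Goyal. The exact last-gradient bound for constant-step gradient descent in the strongly convex case. Manuscript, 2026.

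[2] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* **161** (2017), 307–345.

[3] J. D. Jones. Sharp last-iterate bounds and extremal trajectories for constant-step gradient descent. Repository *thg-gradient-curve*, 2026. Cited as described in [1].

[4] J. Kim. A proof of the exact convergence rate of gradient descent. arXiv:2412.04427.

[5] T. Rotaru, F. Glineur, and P. Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. arXiv:2406.17506.

[6] B. Wang, S. Ma, J. Yang, and D. Zhou. Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. arXiv:2410.08890.

[7] A. Luner and B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493.

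[8] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[9] M. Luskin and R. Rannacher. On the smoothing property of the Crank–Nicolson scheme. *Applicable Analysis* **14** (1982), 117–135.

[10] F. Schaipp, A. Hägele, A. Taylor, U. Simsekli, and F. Bach. The surprising agreement between convex optimization theory and learning-rate scheduling for large model training. arXiv:2501.18965.

[11] F. E. Browder. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Archive for Rational Mechanics and Analysis* **24** (1967), 82–90.

[12] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.
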